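# Nearly Tight Query Bounds for Black-Box $\ell_1$-Certification under Product Distributions on the Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies robustness from evaluations of a classifier alone, but the $\ell_1$-radii it certifies are far below those that classifiers appear to have. We study how many evaluations it takes to close this gap when the data follow a known product distribution on $[0,1]^d$. Suppose that a binary classifier is robust with radius $R$ on all but a sufficiently small constant fraction of the data. The task is to certify radius $r\le R/64$ for a classifier that mostly agrees with it. With
$$\kappa=\min\left\{\frac{d}{R^2},\ \Big(\frac{r^2d}{R^2}\Big)^{1/3}\right\},$$
we show that $d^{O(1+\kappa)}$ evaluations suffice, and that under the uniform distribution every method needs a number exponential in $\kappa$. Hence a constant fraction of the true radius can be certified with $\exp(O(d^{1/3}\log d))$ evaluations, and the exponent $1/3$ is optimal. Because of the box constraints, the cost becomes polynomial when $R$ is of order $\sqrt d$. We count evaluations and do not bound the running time.

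## 1. Introduction

Small changes of an image can change the prediction of a neural network (Szegedy et al., 2014). A failed attack does not show that no such change exists, so one asks for certificates. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) provides them while treating the network as a black box. For the $\ell_1$-threat model, the standard choices are uniform noise (Yang et al., 2020) and splitting noise (Levine & Feizi, 2021).

Voráček & Hein (2023) improved both certificates by using that images lie in $[0,1]^d$. They also pointed out that a large gap remains. On ImageNet, certified $\ell_1$-radii are about 4, whereas empirical defenses work with radii between 60 and 255. Either the empirical radii are overestimated, or the certificates are weak.

We isolate the second possibility. If a classifier really is robust with radius $R$, what can any black-box method certify, and at what cost?

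**Definition 1.1.** A classifier $f:[0,1]^d\to\{-1,1\}$ is *$(R,\eta)$-robust* under a distribution $\mu$ if, with probability at least $1-\eta$ over $x\sim\mu$, it is constant on $\mathcal B(x,R)=\{y\in[0,1]^d:\|x-y\|_1\le R\}$.

**Definition 1.2.** A *certification method* with radius $r$, failure probability $\alpha$ and $N$ queries assigns a classifier $H_f$ to every classifier $f$. It also provides a randomized algorithm $\mathrm{CERTIFY}^f(x)$, which evaluates $f$ at no more than $N$ adaptively chosen points and then returns a label or abstains. For **every** $f$ and $x$ we require
$$\mathbb P\big(\mathrm{CERTIFY}^f(x)\text{ returns a label } b \text{ and } H_f(y)\ne b\text{ for some }y\in\mathcal B(x,r)\big)\le\alpha .$$
Its *certified accuracy* on $f$ is $\mathbb P(\mathrm{CERTIFY}^f(x)=f(x))$ for $x\sim\mu$. The method may depend on $\mu$, $r$ and $R$.

Thus certificates must be valid for all $f$, while high certified accuracy is expected only for robust $f$. The definition covers smoothing with any noise, as well as adaptive and nonlinear procedures. The closest earlier work falls into three groups:

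- **Noise and random partitions.** Besides the papers above, see Głuch & Urbanke (2020). In our setting, splitting noise guarantees a radius of order $R/\sqrt d$ (Proposition 2.3).
- **Local Lipschitz filters** (Jha & Raskhodnikova, 2013). For functions with range $[0,t]$ on a $d$-dimensional grid, Lange et al. (2025) use $d^{O(t)}$ queries, up to logarithms of the side length. This is exponential in $d$ when the grid is so fine that rounding moves points by less than $R$. Their nearly matching lower bound concerns filters that preserve Lipschitz functions at every point, so it does not apply to Definition 1.2.
- **Correction for the Euclidean norm.** Lange & Vasilyan (2025) and Lange, Marcussen & Vasilyan (2026a; 2026b) learn robust or Lipschitz hypotheses under Gaussian or log-concave data.

**Contributions:** For known product distributions and small constant $\eta$, we determine the worst-case logarithm of the query complexity up to a factor $\log d$. It is governed by
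$$\kappa=\min\big\{d/R^2,\ (r^2d/R^2)^{1/3}\big\}.\tag{1}$$
Theorem 2.7 gives a method with $d^{O(1+\kappa)}$ queries for all $r\le R/64$ and every product distribution, continuous or quantized. Theorem 2.8 shows that under the uniform distribution, a method with at most $ce^{c\kappa}$ queries cannot guarantee certified accuracy much above $1/2$ when $\alpha$ is small. For $r=R/64$ this gives three regimes, where $\tilde\Theta$ hides a factor $\log d$:

| True radius | Queries needed to certify $R/64$ |
|---|---|
| $R\le d^{1/3}$ | $\exp\tilde\Theta(d^{1/3})$ |
| $d^{1/3}\le R\ll\sqrt d$ | $\exp\tilde\Theta(d/R^2)$ |
| $R=\Omega(\sqrt d)$ | $\mathrm{poly}(d)$ |

The last regime is not empty: under the uniform distribution, $\mathrm{sign}(\sum_i x_i-d/2)$ is $(R,\eta)$-robust with $R$ of order $\eta\sqrt d$. In that regime we improve the guarantee of splitting noise by a factor of order $\sqrt d$. In contrast, if $R=o(\sqrt{d/\log d})$, no method with polynomially many queries improves it by more than $O(\log^{3/2}d)$ under the uniform distribution.

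### 1.1. Notation

Throughout, $d\ge2$, classifiers are Borel measurable, and $\mu=\mu_1\otimes\dots\otimes\mu_d$ is a product distribution on $[0,1]^d$. We write $\mathcal L$ for the set of functions $[0,1]^d\to[-1,1]$ that are $1/R$-Lipschitz in $\ell_1$. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$, and $[\![\cdot]\!]$ is the indicator of a statement.

## 2. Black-box certification

We first collect two simple tools and analyze splitting noise. We then build the new method from larger cells of the same random partition, and finish with the lower bound.

### 2.1. From Votes to Certificates

**Proposition 2.1.** *If $f$ is $(R,\eta)$-robust, there is $F\in\mathcal L$ with $\mu(F\ne f)\le\eta$.*

*Proof.* Let $A_\pm$ be the set of $x$ such that $f=\pm1$ on $\mathcal B(x,R)$. Considering midpoints shows that $A_+$ and $A_-$ are at distance at least $2R$. Take $F(x)=\max\{-1,\,1-\mathrm{dist}_1(x,A_+)/R\}$. □

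The upper bounds use robustness only through this proposition. They therefore also apply when $f$ is merely close to a robust classifier, even if $f$ has adversarial examples everywhere.

**Proposition 2.2.** *Let $\mathrm{VOTE}(y)\in\{-1,1\}$ and $\mathrm{WITNESS}(x)\in\{-1,0,1\}$ be procedures that share a random seed and make at most $n$ queries each. Suppose that for every $f$ and all $\|x-y\|_1\le r$,*
$$\mathbb P\big(\mathrm{WITNESS}(x)\neq0\text{ and }\mathrm{VOTE}(y)\ne\mathrm{WITNESS}(x)\big)\le 1/8.\tag{2}$$
*Then for each $\beta\in(0,1/2)$ there is a certification method with radius $r$, failure probability $\beta$ and $O(n\log(1/\beta))$ queries. Its certified accuracy is at least $1-8\,\mathbb P(\mathrm{WITNESS}(x)\ne f(x))-\beta$, where $x\sim\mu$.*

*Proof.* Let $H_f(y)=1$ exactly when $\mathbb P(\mathrm{VOTE}(y)=1)>1/2$, and put $p_b(x)=\mathbb P(\mathrm{WITNESS}(x)=b)$. If $p_b(x)\ge3/4$ for a label $b$, then by (2) every $y\in\mathcal B(x,r)$ votes for $b$ with probability at least $5/8$. So $H_f=b$ on this ball, and it can be evaluated there by a majority of votes.

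Run WITNESS with $\lceil128\ln(2/\beta)\rceil$ independent seeds. Return a label if it occurs in at least $13/16$ of the runs, and abstain otherwise. By Hoeffding's inequality, a label with $p_b(x)<3/4$ is returned with probability at most $\beta/2$. A label with $p_b(x)\ge7/8$ is returned with probability at least $1-\beta/2$. Markov's inequality for $1-p_{f(x)}(x)$ gives the accuracy. □

### 2.2. What Splitting Noise Certifies

Fix $\theta>0$ and draw independent shifts $s_i$ uniformly from $[0,\theta)$. The *cell* of $x$ is the vector $v(x)\in\mathbb Z^d$ with $v(x)_i=\lfloor(x_i-s_i)/\theta\rfloor$. We have
$$\mathbb E\|v(x)-v(y)\|_1=\|x-y\|_1/\theta.\tag{3}$$
Revealing the cell is independent splitting noise. The certificate of Voráček & Hein (2023) for this noise bounds the probability that $v(x)=v(y)$.

The shifts cut the $i$-th axis into intervals $I_{i,j}=\{t\in[0,1]:\lfloor(t-s_i)/\theta\rfloor=j\}$. For a nonempty interval, let $\mu_{i,j}$ be $\mu_i$ conditioned on it, or any distribution on it if its mass is zero. Let $V$ be the set of nonempty cells. A cell $v\in V$ has mass $\pi(v)=\prod_i\mu_i(I_{i,v_i})$ and carries the distribution $\mu_v=\bigotimes_i\mu_{i,v_i}$.

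We use the Efron–Stein decomposition (O'Donnell, 2014, Chapter 8). Under a product distribution, a function is an orthogonal sum $g=\sum_{S\subseteq[d]}g_S$, where $g_S$ depends only on the coordinates in $S$, and $\sum_S|S|\|g_S\|^2=\sum_i\mathbb E\,\mathrm{Var}_i(g)$. If changing one coordinate inside a cell changes $g$ by at most $\theta/R$, this gives
$$\mathrm{Var}_{\mu_v}(g)\le\sum_S|S|\,\|g_S\|_{\mu_v}^2\le\frac{d\theta^2}{4R^2}.\tag{4}$$

**Proposition 2.3.** *For $\varepsilon,\beta\in(0,1/2)$, splitting noise certifies radius $\frac R8\sqrt{\varepsilon/d}$ with failure probability $\beta$ and $O(\log(1/\beta))$ queries. Its certified accuracy on $(R,\eta)$-robust classifiers is at least $1-16\eta-\varepsilon-\beta$.*

*Proof.* Take $\theta=R\sqrt{\varepsilon/d}$ and draw $z_v\sim\mu_v$ for each cell. Let VOTE and WITNESS at $x$ both return $f(z_{v(x)})$. By (3), condition (2) holds for $r=\theta/8$. For $x\sim\mu$, the points $x$ and $z_{v(x)}$ are independent and identically distributed given their cell. With $F$ from Proposition 2.1, inequality (4) yields
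$$\mathbb P\big(f(z_{v(x)})\ne f(x)\big)\le2\eta+\tfrac14\mathbb E\big(F(x)-F(z_{v(x)})\big)^2\le2\eta+\varepsilon/8.$$
Apply Proposition 2.2. □

### 2.3. Learning inside a Cell

Proposition 2.3 needs cells so small that $f$ is nearly constant on them, and perturbations so small that they stay in one cell. We drop both requirements. Learning $f$ in a cell will cost $d^{O(1+d\theta^2/R^2)}$ queries, and a perturbation typically lands in one of $d^{O(r/\theta)}$ cells. Balancing the exponents gives (1).

From now on let $r\le R/64$, and choose $\theta$ and an integer $m$ as follows.

1. If $r<d/R^2$, use the random partition with $\theta=(rR^2/d)^{1/3}$, and put $m=\lfloor8r/\theta\rfloor$.
2. If $r\ge d/R^2$, use the whole box as the only cell, and put $\theta=1$, $m=0$.

In both cases,
$$\theta\le R,\qquad d\theta^2/R^2=\kappa,\qquad m\le8\kappa,\qquad m\theta\le8r.\tag{5}$$
Moreover, whenever $\|x-y\|_1\le r$,
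$$\mathbb P\big(\|v(x)-v(y)\|_1>m\big)\le1/8.\tag{6}$$
This follows from (3) and Markov's inequality in the first case and is trivial in the second.

**Proposition 2.4.** *For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. For every cell $v$ and every $f$, one can compute a random function $g_v\in\mathcal L$ from $d^{C_\delta(1+\kappa)}$ queries such that*
$$\mathbb E\|g_v-F\|_{\mu_v}^2\le\|f-F\|_{\mu_v}^2+\delta\qquad\text{for all }F\in\mathcal L.$$

*Proof.* See Appendix A.1. We apply the low-degree algorithm (Linial et al., 1993; Blais et al., 2010) and project onto $\mathcal L$. □

### 2.4. Resolving Conflicts between Cells

Each $g_v$ is Lipschitz, but the functions of nearby cells may disagree. We cannot ask all nearby cells to agree, since each may err on a constant fraction of its points and there are many of them. Instead, we delete a small set of points that meets every conflict.

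The following procedure is a vertex-weighted variant of the sampled peeling algorithm of Kapralov et al. (2020), from which we take the increasing sampling rates and the early stopping. The additional property that we need is monotonicity.

**Proposition 2.5.** *Consider a finite graph with degrees at most $\Delta\ge1$, a probability distribution $\pi$ on its vertices, and $L\ge48$. There is a random map $\mathrm{PEEL}$ that sends disjoint vertex sets $(P,Q)$ to subsets $P'\subseteq P$, $Q'\subseteq Q$. Every realization satisfies:*

1. *No edge joins $P'$ and $Q'$.*
2. *If $P\subseteq\tilde P$ and $Q\supseteq\tilde Q$, then $P'\subseteq\tilde P'$ and $Q'\supseteq\tilde Q'$.*
3. *Membership of a given vertex in $P'$ and $Q'$ can be decided by reading the membership in $P$ and $Q$ of at most $(2\Delta)^{2+\log_2(2L+2)}$ vertices.*

*Furthermore, for fixed $P,Q$ and any vertex set $B$ that meets every edge between them,*
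$$\mathbb E\,\pi\big((P\cup Q)\setminus(P'\cup Q')\big)\le48\,\pi(B)+16/L.\tag{7}$$

*Proof.* See Appendix A.2. □

We apply this to the graph on $V$ in which distinct cells are adjacent when $\|v-v'\|_1\le2m$. We may take $\Delta=(2d+1)^{2m}$.

### 2.5. The Certification Algorithm

Conflicts occur between points, whereas PEEL acts on cells. We connect the two by laying a random grid through the input. Random subgrids are also used for domain reduction in property testing (Black et al., 2020).

Draw independent $\xi_{i,j}\sim\mu_{i,j}$. For an input $x$ and a cell $v$, define a point $x^v$ in that cell and a score $G_x(v)$ by
$$x^v_i=\begin{cases}x_i&\text{if }v_i=v(x)_i,\\ \xi_{i,v_i}&\text{otherwise,}\end{cases}\qquad G_x(v)=g_v(x^v).$$
In particular, $x^{v(x)}=x$.

**Proposition 2.6.** *Fix the partition.*

1. *If $\|x-y\|_1\le r$ and $\|v(x)-v(y)\|_1\le m$, then $|G_x(v)-G_y(v)|\le1/4$ for all $v\in V$.*
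2. *If $v$ and $v'$ are adjacent, then $|F(x^v)-F(x^{v'})|\le1/2$ for all $F\in\mathcal L$.*
3. *If $x\sim\mu$, then $v(x)\sim\pi$ is independent of the array $(x^v)_{v\in V}$, and $x^v\sim\mu_v$.*

*Proof.* If $v(x)_i=v(y)_i$, then $|x^v_i-y^v_i|\le|x_i-y_i|$. There are at most $m$ other coordinates, and in each of them both values lie in $I_{i,v_i}$. Thus $\|x^v-y^v\|_1\le r+m\theta\le9r\le R/4$, which proves the first claim.

The points $x^v$ and $x^{v'}$ differ only where $v_i\ne v'_i$, and there by at most $(|v_i-v'_i|+1)\theta$. So their distance is at most $4m\theta\le32r\le R/2$.

Finally, given $v(x)$, the $x_i$ are independent with distributions $\mu_{i,v(x)_i}$. Substituting $x_i$ for $\xi_{i,v(x)_i}$ therefore leaves the distribution of $(\xi_{i,j})$ unchanged, whatever $v(x)$ is. □

The seed of Algorithm 1 consists of the partition, the samples used for the $g_v$, the numbers $\xi_{i,j}$, and the randomness of PEEL. The last three are independent given the partition. The seed does not depend on the input, and $g_v$ is computed only when cell $v$ is read.

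**Algorithm 1** Certification by Local Learning

```
procedure SETS(x, a, b)
    return PEEL({v : G_x(v) > a}, {v : G_x(v) < -b})

procedure VOTE(y)
    (P', Q') <- SETS(y, 1/2, 1/2)
    if some v in P' has ||v - v(y)||_1 <= m then return +1
    return -1

procedure WITNESS(x)
    if v(x) is in the first set of SETS(x, 3/4, 1/4) then return +1
    if v(x) is in the second set of SETS(x, 1/4, 3/4) then return -1
    return 0
```

**Theorem 2.7.** *For all $\varepsilon,\alpha\in(0,1/2)$ there is $C$ such that the following holds. For every product distribution $\mu$ on $[0,1]^d$ and all $0<r\le R/64$, there is a certification method with radius $r$, failure probability $\alpha$ and at most $d^{C(1+\kappa)}$ queries. Its certified accuracy on every $(R,\eta)$-robust classifier is at least $1-C_0\eta-\varepsilon$, where $C_0=5\cdot10^4$.*

*Proof.* Run Algorithm 1 with $\delta=\varepsilon/25000$ and $L=48/\delta$. We check the hypotheses of Proposition 2.2.

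*Validity.* Let $f$ be arbitrary and $\|x-y\|_1\le r$. By (6), it suffices to consider seeds with $\|v(x)-v(y)\|_1\le m$. Let $(P',Q')$ be the sets in $\mathrm{VOTE}(y)$.

Suppose $\mathrm{WITNESS}(x)=1$. Proposition 2.6 gives
$$\{G_x>3/4\}\subseteq\{G_y>1/2\},\qquad\{G_x<-1/4\}\supseteq\{G_y<-1/2\}.$$
Monotonicity of PEEL implies $v(x)\in P'$, so $\mathrm{VOTE}(y)=1$.

If $\mathrm{WITNESS}(x)=-1$, the symmetric argument gives $v(x)\in Q'$. Every cell within distance $m$ of $v(y)$ equals $v(x)$ or is adjacent to it, so it is not in $P'$. Hence $\mathrm{VOTE}(y)=-1$, and (2) holds.

*Queries.* Each procedure decides membership in an output of PEEL at most $2\Delta$ times. Each decision reads $(2\Delta)^{O(\log L)}$ cells, and each cell costs $d^{C_\delta(1+\kappa)}$ queries. Since $\Delta\le(2d+1)^{16\kappa}$, the total has the required form.

*Accuracy.* Let $f$ be $(R,\eta)$-robust, take $F$ from Proposition 2.1, and let $x\sim\mu$. Put
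$$B=\{v:|G_x(v)-F(x^v)|\ge1/4\}.$$
By Markov's inequality and Propositions 2.4 and 2.6,
$$\mathbb E\,\pi(B)\le16\big(\|f-F\|_\mu^2+\delta\big)\le16(4\eta+\delta).$$
In either call of PEEL made by WITNESS, scores in opposite input sets differ by more than 1. Along an edge, $F(x^v)$ changes by at most $1/2$. So $B$ meets every edge between the input sets, and (7) applies.

If $f(x)=F(x)$ and $v(x)\notin B$, then $f(x)G_x(v(x))>3/4$. In that case $\mathrm{WITNESS}(x)=f(x)$ unless one of the two calls removes $v(x)$. The set $B$ and the removed sets depend on $x$ only through the array $(x^v)_v$. Given the partition, they are therefore independent of $v(x)\sim\pi$. It follows that
$$\mathbb P(\mathrm{WITNESS}(x)\ne f(x))\le\eta+97\,\mathbb E\,\pi(B)+32/L\le6209\,\eta+1553\,\delta.$$
Apply Proposition 2.2 with $\beta=\min\{\alpha,\varepsilon/2\}$. □

### 2.6. The Necessary Number of Queries

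**Theorem 2.8.** *For all $\eta,\varepsilon\in(0,1)$ there is $c>0$ such that the following holds. Let $\mu$ be uniform on $[0,1]^d$ and $0<r\le R$. Every certification method with radius $r$, failure probability $\alpha$ and at most $ce^{c\kappa}$ queries has certified accuracy at most $(1+\alpha)/2+\varepsilon$ on some $(R,\eta)$-robust classifier.*

*Proof.* See Appendix A.3. □

The hard classifiers are unions of random caps, in the spirit of the random polytopes of Nazarov (2003). We glue two of them together so that two nearby inputs look like typical points of robust classifiers with opposite labels. A method that cannot detect the gluing cannot certify both inputs.

**Corollary 2.9** (of Theorems 2.7 and 2.8)**.** *Fix $0<\eta\le10^{-6}$ and $0<\alpha\le1/4$, and let $r\le R/64$. Let $N^*$ be the least number of queries with which, for each product distribution, some method with radius $r$ and failure probability $\alpha$ has certified accuracy at least $0.9$ on all $(R,\eta)$-robust classifiers. Then*
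$$ce^{c\kappa}\le N^*\le d^{C(1+\kappa)},$$
*where $c,C>0$ depend only on $\eta$ and $\alpha$.*

*Proof.* Take $\varepsilon=0.05$ in both theorems. □

**Corollary 2.10** (of Theorem 2.8)**.** *For each $\eta\in(0,1)$ there is $C$ with the following property. Let $\mu$ be uniform, $N\ge2$ and $R<\sqrt{d/(C\ln N)}$. Suppose a method with radius $r\le R$, failure probability at most $1/4$ and $N$ queries has certified accuracy at least $3/4$ on all $(R,\eta)$-robust classifiers. Then*
$$r\le(C\ln N)^{3/2}\,R/\sqrt d.$$

*Proof.* Theorem 2.8 with $\varepsilon=1/16$ gives $\kappa\le C\ln N<d/R^2$. So the second term attains the minimum in (1). Solve for $r$. □

Rescaling shows the role of the box constraints. On $[0,M]^d$ the same results hold with $\kappa=\min\{M^2d/R^2,(r^2d/R^2)^{1/3}\}$. For large $M$ the first term drops out, and certifying $R/64$ takes $\exp\tilde\Theta(d^{1/3})$ queries even when $R$ is of order $\sqrt d$.

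## 3. Conclusions

For product distributions, the gap between true and black-box certified $\ell_1$-robustness can be closed up to a constant factor, and we have determined the number of queries up to a factor $\log d$ in the exponent. With polynomially many queries, splitting noise is nearly optimal in the worst case for $R=o(\sqrt{d/\log d})$, while local learning recovers a constant fraction of the true radius for $R=\Omega(\sqrt d)$.

The lower bound also constrains every method that is meant to work for arbitrary data distributions. The upper bound is not a practical defense. Its constants are large, it assumes independent coordinates, and we know no efficient way to compute the projection in Proposition 2.4. Whether polynomial time suffices when $R=\Omega(\sqrt d)$ is open.

## A. Proofs of Propositions 2.4, 2.5 and Theorem 2.8

### A.1. Proof of Proposition 2.4

All norms are those of $L^2(\mu_v)$. Divide each side of the cell into $q=\lceil2d/\delta\rceil$ equal pieces, and put $K=\lfloor\kappa/\delta\rfloor$. Let $W$ be the span of the functions that depend only on the pieces containing some fixed set of at most $K$ coordinates. Its dimension is $D\le(dq+1)^K$. Let $\Pi$ be the orthogonal projection onto $W$.

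For $F\in\mathcal L$, let $\bar F$ be its conditional expectation given the pieces of all coordinates. By (5),
$$\|F-\bar F\|\le\frac{d\theta}{qR}\le\frac\delta2.$$
Since $\mu_v$ is a product, changing one coordinate changes $\bar F$ by at most $\theta/R$. The components $\bar F_S$ with $|S|\le K$ lie in $W$, so (4) gives
$$\|\bar F-\Pi\bar F\|^2\le\frac{\kappa}{4(K+1)}\le\frac\delta4.$$
By orthogonality, $\|F-\Pi F\|^2\le\delta/2$.

Let $\psi_1,\dots,\psi_D$ be an orthonormal basis of $W$. Query $f$ at $n=\lceil2D/\delta\rceil$ independent points $z_t\sim\mu_v$, and set
$$\hat p=\sum_{j=1}^D\Big(\frac1n\sum_{t=1}^nf(z_t)\psi_j(z_t)\Big)\psi_j.$$
The number $n$ is at most $d^{C_\delta(1+\kappa)}$. We have $\mathbb E\hat p=\Pi f$, and each coefficient has variance at most $1/n$. Therefore
$$\mathbb E\|\hat p-F\|^2=\mathbb E\|\hat p-\Pi f\|^2+\|\Pi(f-F)\|^2+\|F-\Pi F\|^2\le\|f-F\|^2+\delta.$$

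By the Arzelà–Ascoli theorem, the image of $\mathcal L$ in $L^2(\mu_v)$ is compact and convex. Let $g$ be the projection of $\hat p$ onto it. Then $\|g-F\|\le\|\hat p-F\|$ for every $F\in\mathcal L$. The projection determines the Lipschitz function $g$ on the support of $\mu_v$. Its extension
$$g_v(x)=\min\Big\{1,\ \min_{z\in\operatorname{supp}\mu_v}\big(g(z)+\|x-z\|_1/R\big)\Big\}$$
belongs to $\mathcal L$ and has the required property. □

### A.2. Proof of Proposition 2.5

**Construction.** Put $T=\lceil\log_2\Delta\rceil$ and $w_t=2^{t-T}$ for $0\le t\le T$. For adjacent vertices $v,u$, define
$$a_{vu}=\min\{1,\pi(u)/\pi(v)\},\qquad p_{t,vu}=\min\{1,Lw_ta_{vu}\},$$
with $a_{vu}=1$ if $\pi(v)=0$. Then $\pi(v)a_{vu}=\min\{\pi(v),\pi(u)\}$. Let $S_t(v)$ contain each neighbour $u$ with probability $p_{t,vu}$, independently for all $t,v,u$. These samples do not depend on $P,Q$.

Start with $(P_0,Q_0)=(P,Q)$, and call the vertices of $P_t\cup Q_t$ *present* in round $t$. Write $O_j(v)=Q_j$ for $v\in P$ and $O_j(v)=P_j$ for $v\in Q$. Define
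$$Y_t(v,u)=\sum_{j\le t}w_j[\![u\in O_j(v)]\!],\qquad Z_t(v)=\sum_{u\in S_t(v)}\frac{a_{vu}Y_t(v,u)}{p_{t,vu}}.$$
Round $t$ simultaneously removes all present vertices with $Z_t(v)\ge1$, leaving $(P_{t+1},Q_{t+1})$. The output is $(P_{T+1},Q_{T+1})$.

**Property 1.** Suppose an edge joins $P_T$ and $Q_T$. Name its endpoints so that $\pi(v)\le\pi(u)$. Then $a_{vu}=p_{T,vu}=1$, so $Z_T(v)\ge w_T=1$ and $v$ is removed.

**Property 2.** The quantity $Z_t(v)$ is increasing in the sets $O_j(v)$. Induction on $t$ gives $P_t\subseteq\tilde P_t$ and $Q_t\supseteq\tilde Q_t$.

**Property 3.** Let $c_t$ be the worst-case number of reads needed to simulate round $t$ for a vertex $v$ known to be present. First read $v$ and its neighbours. Then add up the terms of $Z_t(v)$ in the order $j=0,\dots,t$, and stop as soon as the sum reaches 1.

At step $j$, every vertex of $S_t(v)\cap O_j(v)$ adds at least $2^{j-t}/L$. If we have not stopped, there are fewer than $L2^{t-j}$ such vertices. To proceed to step $j+1$, we simulate round $j$ only for them. Thus
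$$c_t\le\Delta+1+\sum_{j<t}L2^{t-j}c_j.$$
By induction, $c_t\le(\Delta+1)(2L+2)^t$. Summing over $t\le T$ and using $2^T<2\Delta$ proves the claim.

**Inequality (7).** For $v\in P\cup Q$, let $n_j(v)$ be the sum of $a_{vu}$ over its neighbours $u\in O_j(v)$. Define its *load* in round $t$ as
$$\ell_t(v)=\sum_{j\le t}w_jn_j(v).$$
Condition on the samples of rounds before $t$. Then $\ell_t(v)$ is determined and is the mean of $Z_t(v)$. Terms with $p_{t,vu}=1$ have no variance, and $Y_t(v,u)^2\le4\sum_{j\le t}w_j^2[\![u\in O_j(v)]\!]$. So the conditional variance satisfies
$$\mathrm{Var}\,Z_t(v)\le\frac4L\sum_{j\le t}2^{j-t}w_jn_j(v)\le\frac{4\ell_t(v)}L.\tag{8}$$

The rounds with $\ell_t(v)\le1/2$ form an initial segment. Over these rounds, the middle expression in (8) sums to at most $4/L$. By Chebyshev's inequality in each round, the probability that $v$ is removed while its load is at most $1/2$ is at most $16/L$.

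Let $\ell(v)$ be the load in the last round $t\le T$ in which $v$ is present. We have $\ell_0(v)\le1$. Also $\ell_{t+1}(v)\le3\ell_t(v)$, since $n_{t+1}(v)\le n_t(v)$. If $\ell_t(v)\ge2$, then by (8) and Chebyshev's inequality, $v$ survives round $t$ with conditional probability at most $8/L\le1/6$. Let $I$ count the rounds of this kind that $v$ survives. Then $\ell(v)\le6\cdot3^I$ and $\mathbb P(I\ge i)\le6^{-i}$, so
$$\mathbb E\,\ell(v)\le12.$$

Give each edge $vu$ between $P$ and $Q$ the weight
$$\min\{\pi(v),\pi(u)\}\sum_{j\le T}w_j[\![v\text{ and }u\text{ are present in round }j]\!].$$
The weights at $v$ sum to $\pi(v)\ell(v)$. Since $B$ meets every such edge,
$$\sum_{v\in P\cup Q}\pi(v)\ell(v)\le2\sum_{v\in B\cap(P\cup Q)}\pi(v)\ell(v).$$
The vertices with $\ell(v)>1/2$ have mass at most twice the left side, and hence expected mass at most $48\pi(B)$. Adding the removals at load at most $1/2$ gives (7). □

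### A.3. Proof of Theorem 2.8

Let $\gamma>0$ be a small constant, to be chosen at the end. We write $o(1)$ for quantities that tend to zero as $\gamma\to0$, uniformly in $d,r,R$ and the method. We prove the theorem for $N\le\gamma e^{\gamma\kappa/32}$, so that $c=\gamma/32$ works.

Put $m=\lfloor\gamma\kappa\rfloor$. If $m=0$, then $N=0$, and the certified accuracy is at most $1/2$ on one of the two constant classifiers. So assume $m\ge1$, and set
$$J=\lceil m/r\rceil,\qquad\tau=\sqrt m,\qquad\omega=\sqrt{2/d}\,\max\{2\pi JR,\ 2m\}.$$
In this section $\pi$ is the circle constant. From (1), $r\le R$ and $J\le1+m/r$ we get
$$\frac{m^{3/2}}{\sqrt d}\le\gamma^{3/2},\qquad\frac{\tau JR}{\sqrt d}\le\sqrt{\frac{mR^2}d}+\sqrt{\frac{m^3R^2}{r^2d}}\le\gamma^{1/2}+\gamma^{3/2}.\tag{9}$$
In particular, $\tau\omega=o(1)$ and $m/d=o(1)$.

**Step 1: a random robust classifier.** For $a\in[0,2\pi)^d$, let
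$$\phi_a(z)=\sqrt{2/d}\,\sum_{i=1}^d\cos(2\pi Jz_i-a_i).$$
The *cap* of $a$ is $\{z:\phi_a(z)>\tau\}$. For uniform $a$, the tail $\Psi(t)=\mathbb P(\phi_a(z)>t)$ does not depend on $z$. It is the tail of a normalized sum of $d$ independent copies of one bounded variable with mean 0 and variance 1.

Let $\bar\Phi$ be the standard Gaussian tail. Cramér's theorem (Petrov, 1975, Chapter VIII) states that
$$\Psi(t)/\bar\Phi(t)=1+O\big((1+t^3)/\sqrt d\big)\qquad\text{for }0\le t\le d^{1/6}.$$
By (9), this ratio is $1+o(1)$ on $[0,2\tau]$. We also have $|(\ln\bar\Phi)'(t)|\le t+1$ for $t\ge0$. Since $\tau\ge1$ and $\tau\omega=o(1)$, for small $\gamma$ we obtain
$$\frac{\Psi(\tau-\omega)-\Psi(\tau+\omega)}{\Psi(\tau)}=o(1),\qquad\Psi(\tau)\ge\frac{e^{-m/2}}{4\sqrt{2\pi m}}.\tag{10}$$

Let $\mathcal A$ be a Poisson process on $[0,2\pi)^d$ whose intensity is $\ln2/\Psi(\tau)$ times the uniform distribution. Put $f_{\mathcal A}(z)=1$ if $z$ lies in a cap of $\mathcal A$, and $f_{\mathcal A}(z)=-1$ otherwise. The number of caps containing a fixed $z$ is Poisson with mean $\ln2$. So each label has probability $1/2$.

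By (10), for every fixed $z$,
$$\mathbb P\big(\text{some }a\in\mathcal A\text{ has }|\phi_a(z)-\tau|\le\omega\big)=o(1).\tag{11}$$
On $\mathcal B(z,R)$, each $\phi_a$ stays within $\omega$ of $\phi_a(z)$. Outside the event in (11), $f_{\mathcal A}$ is therefore constant on this ball. By Markov's inequality, $f_{\mathcal A}$ is $(R,\eta)$-robust with probability at least $1-o(1)/\eta$.

**Step 2: two nearby inputs.** Draw $x$ uniformly from the box and, independently, a uniform $m$-element set $S\subseteq[d]$. For $i\notin S$, put $y_i=x_i$. For $i\in S$, draw $y_i$ independently and uniformly from the interval $[j/J,(j+1)/J)$ containing $x_i$. Then $y$ is uniform and independent of $S$, and
$$\|x-y\|_1\le m/J\le r,\qquad|\phi_a(x)-\phi_a(y)|\le\omega\quad\text{for all }a.$$

Take $\mathcal A$ independent of $(x,y,S)$. Let $\mathcal A_x$ and $\mathcal A_y$ be obtained by deleting the caps containing $x$ and $y$, respectively. By (11),
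$$\mathbb P(\mathcal A_x\ne\mathcal A_y)=o(1).$$
Given $x$, and independently of everything else, let $\mathcal C$ be a new Poisson process with the same intensity, restricted to caps containing $x$ and conditioned to be nonempty. Define
$$f_+=f_{\mathcal A_x\cup\mathcal C},\qquad f_-=f_{\mathcal A_y}.$$
Restrictions of a Poisson process to disjoint sets are independent. So $(f_+,x)$ is distributed as $(f_{\mathcal A},x)$ conditioned on $f_{\mathcal A}(x)=1$. Likewise, $(f_-,y)$ is distributed as the same pair conditioned on $f_{\mathcal A}(x)=-1$. The expected certified accuracy on $f_{\mathcal A}$ is therefore
$$\tfrac12\mathbb P\big(\mathrm{CERTIFY}^{f_+}(x)=1\big)+\tfrac12\mathbb P\big(\mathrm{CERTIFY}^{f_-}(y)=-1\big).\tag{12}$$

**Step 3: gluing.** Let
$$U=\Big\{z:\sum_{i\in S}\cos\big(2\pi J(z_i-y_i)\big)\ge m/4\Big\}.$$
Define $f_*=f_-$ on $U$ and $f_*=f_+$ elsewhere. The point $y$ lies in both $\mathcal B(x,r)$ and $\mathcal B(y,r)$. Whatever the value of $H_{f_*}(y)$ is, one of the following two events is an invalid certificate. Hence
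$$\mathbb P\big(\mathrm{CERTIFY}^{f_*}(x)=1\big)+\mathbb P\big(\mathrm{CERTIFY}^{f_*}(y)=-1\big)\le1+\alpha.\tag{13}$$
It remains to show that the two runs in (12) are unlikely to query a point at which $f_*$ would answer differently.

*The run on $f_+$ at $x$.* Condition on $x,S,\mathcal A,\mathcal C$ and the coins of the algorithm. This fixes all queries of the run. The angles $2\pi Jy_i$ for $i\in S$ remain independent and uniform modulo $2\pi$. By Hoeffding's inequality, each query lies in $U$ with probability at most $e^{-m/32}$.

*The run on $f_-$ at $y$.* Condition on $y,\mathcal A$ and the coins. This fixes all queries and leaves $S$ uniform. On the event $\mathcal A_x=\mathcal A_y$, a query $z$ can have $f_*(z)\ne f_-(z)$ only if $z\notin U$ and $z$ lies in a cap of $\mathcal C$. Write
$$\rho(z,y)=\frac1d\sum_{i=1}^d\cos\big(2\pi J(z_i-y_i)\big).$$

If $\rho(z,y)\ge1/2$, the inequality of Hoeffding (1963) for sampling without replacement gives $\mathbb P(z\notin U)\le e^{-m/32}$.

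If $\rho(z,y)<1/2$, then $\rho(z,x)\le1/2+2m/d\le3/5$ for every possible $x$. Fix $x$. For uniform $a$, the variable $\phi_a(z)+\phi_a(x)$ has the distribution of $\sqrt{2/d}\sum_ib_i\cos a_i$, where
$$b_i^2=2+2\cos\big(2\pi J(z_i-x_i)\big).$$
Since $\mathbb Ee^{t\cos a_i}\le e^{t^2/4}$, its moment generating function is at most $e^{t^2(1+\rho(z,x))}\le e^{8t^2/5}$. So it exceeds $2\tau$ with probability at most $e^{-5m/8}$. This bounds the fraction of caps containing both $x$ and $z$. The conditioning in the definition of $\mathcal C$ has probability $1/2$. Using (10),
$$\mathbb P(z\text{ lies in a cap of }\mathcal C)\le\frac{2\ln2}{\Psi(\tau)}\,e^{-5m/8}\le14\sqrt m\,e^{-m/8}\le20\,e^{-m/32}.$$

**Conclusion.** Take a union bound over the queries of both runs and compare (12) with (13). The expected certified accuracy on $f_{\mathcal A}$ is at most
$$\tfrac12\big(1+\alpha+21Ne^{-m/32}\big)+o(1)=\tfrac12(1+\alpha)+o(1),$$
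because $Ne^{-m/32}\le\gamma e^{1/32}$. The classifier $f_{\mathcal A}$ is $(R,\eta)$-robust with probability at least $1-o(1)/\eta$. For $\gamma$ small enough in terms of $\eta$ and $\varepsilon$, some robust realization therefore has certified accuracy at most $(1+\alpha)/2+\varepsilon$. □
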